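# A Short Proof of the Streaming Bicriteria Bound for Regularized Submodular Maximization over a Partition Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized submodular maximization balances a nonnegative monotone submodular revenue against a nonnegative modular cost. For a partition matroid constraint, Gong, Meng, Yang, and Zhang stated a single-pass bicriteria $(1/3-\varepsilon,\,2/3)$-approximation, using a buffer that can grow linearly with the stream. This note gives a short, self-contained proof of their theorem and lowers the cost coefficient to $1/2$. The proof follows one path in a tree of feasible sets built by a doubling rule. The algorithm is deterministic and takes polynomial total time. Its memory has a bound that is independent of the stream length but exponential in the rank, and streams shorter than this bound are stored in full.

**Key words:** submodular optimization; modular cost; partition matroid; streaming algorithms

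## 1 Introduction

Maximizing a monotone submodular function over a matroid is a basic problem of combinatorial optimization. Offline, the greedy algorithm achieves the ratio $1/2$ [1], and continuous greedy achieves $1-1/\mathrm{e}$ [2].

The regularized problem subtracts a nonnegative modular cost $c$ from a nonnegative monotone submodular revenue $f$. Since the difference can be negative, the two terms receive separate coefficients. A bicriteria $(\rho_1,\rho_2)$-approximation [3] computes, in polynomial time, a feasible set $S$ with

$$f(S)-c(S)\geqslant \rho_1 f(O)-\rho_2\, c(O), \tag{1}$$

where $O$ is an optimal solution.

The main result of Gong, Meng, Yang, and Zhang [4, Theorem 2] is a streaming $(1/3-\varepsilon,\,2/3)$-approximation under a partition matroid. Their argument combines a grid of guessed thresholds, a surrogate optimum, reservoir samples, a buffer, and greedy completion of the threshold solutions. The theorem states no memory bound, and the buffer can hold all but one of the $n$ elements even at rank three (Remark 2). Without a memory bound, one could simply store the stream and run an offline algorithm. We therefore prove the theorem together with a bound independent of $n$.

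For $\ell$ parts of total capacity $k$, we obtain a deterministic single-pass $(1/3-\varepsilon,\,1/2)$-approximation that stores $O(\min\{n,N\})$ elements, where

$$N=(\ell q+1)^k,\qquad q=\lceil\log_2(2k/\varepsilon)\rceil. \tag{2}$$

The proof takes the optimal elements in arrival order. Each of them either has negligible gain or can be replaced by a stored element of the same part that arrived no later and gains at least half as much. Summing over the optimum gives the theorem. There is no guessing, sampling, or completion of partial solutions, and the proof invokes no outside result.

Section 2 reviews earlier work and the ideas borrowed from it. Section 3 fixes the notation. Section 4 treats short streams, which is needed only for the running time. Section 5 proves the main theorem, and Section 6 concludes.

## 2 Related Work

Two lines of research bear on this note.

**Regularized setting.** Sviridenko, Vondrák, and Ward [5] and Feldman [6] gave offline algorithms for sums of submodular and modular functions. Nikolakaki, Ene, and Terzi [7] compared marginal revenue with a fixed multiple of the cost, obtaining an offline $(1/2,1)$-approximation for matroids. They and Kazemi et al. [8] applied such cost scaling to streams under a cardinality constraint. Reference [4] combines it with the buffer method of Wang, Fabbri, and Mathioudakis [9]. We also scale the cost, with multiplier $3/2$.

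**Streaming setting.** For $c=0$ and a matroid constraint, Chakrabarti and Kale [10] achieved $1/4$ in one pass, and Feldman et al. [11] achieved $0.3178$, both with memory nearly linear in $k$. A recent preprint of Hajiaghayi, Mittal, and Monemizadeh [12, Theorem 1.1] shows that no single-pass algorithm with $k\operatorname{polylog}(n)$ bits beats $0.3178\ldots$ by a constant, even for partition matroids. By that result, the theorem of Ref. [4] cannot hold with so little memory when $\varepsilon$ is small.

The closest earlier argument is due to Huang, Kakimura, Mauras, and Yoshida [13]. For $c=0$ and any matroid, they achieve $1/2-\varepsilon$ in $\widetilde O(k^{5k+1}/\varepsilon)$ space, by a recursion on guessed values. The idea of replacing optimal elements in arrival order comes from their work. Garg, Kale, Rohwedder, and Svensson [14] used a tree of partial solutions, branching on marginal values, for a cardinality constraint. In place of guessed values, we use a factor-two acceptance rule, as in Ref. [10], and a bounded queue that drops its oldest entry, as in the matching algorithm of Ghaffari and Wajc [15]. Treating short and long inputs separately is a standard device from parameterized complexity.

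## 3 Preliminary

The ground set $E$ has $n$ elements, and $S+e$ stands for $S\cup\{e\}$.

**(1) Utility**

The revenue $f:2^E\to\mathbf R_{\geqslant0}$ is monotone and submodular and is given by a value oracle. With $f(e|S)=f(S+e)-f(S)$, this means that $f(e|A)\geqslant f(e|B)\geqslant0$ for all $A\subseteq B\subseteq E$ and $e\in E$. The cost is $c(S)=\sum_{e\in S}c(e)$, where $c(e)\geqslant 0$. Define the *distorted value* and the *gain* by

$$g(S)=f(S)-\tfrac32c(S),\qquad w(e|S)=f(e|S)-\tfrac32c(e).$$

Then $g(\varnothing)\geqslant0$, and adding an element $e\notin S$ changes $g$ by $w(e|S)$. The gain $w(e|S)$ does not increase as $S$ grows.

For any sets $S$ and $O$, monotonicity and submodularity give $f(O)\leqslant f(S\cup O)\leqslant f(S)+\sum_{o\in O}f(o|S)$. Subtracting $\frac32c(O)$ yields

$$g(O)\leqslant f(S)+\sum_{o\in O}w(o|S). \tag{3}$$

The multiplier $3/2$ is chosen so that

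$$f(S)+2g(S)=3\bigl(f(S)-c(S)\bigr). \tag{4}$$

It therefore suffices to find a feasible $S$ for which the sum in Formula (3) is at most $2g(S)$, up to a small error.

**(2) Matroid**

The ground set is divided into disjoint parts $E_1,\ldots,E_\ell$ with positive integer capacities $k_1,\ldots,k_\ell$, and $k=\sum_i k_i$. A set $S$ is *feasible* if $|S\cap E_i|\leqslant k_i$ for every $i$.

**(3) Problem**

The goal is to maximize $f(S)-c(S)$ over feasible sets. Each element arrives once, in an arbitrary order, together with its cost and the index of its part. The capacities and $\varepsilon\in(0,1)$ are known in advance, but $n$ need not be. Below, $O$ is any feasible set.

## 4 Distorted Greedy

This section handles a stream that has been stored in full.

### 4.1 Algorithm description

Algorithm 1 is the locally greedy algorithm of Ref. [1], with costs scaled as in Ref. [7].

> **Algorithm 1 Distorted greedy**
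>
> **Input:** Parts $E_1,\ldots,E_\ell$ and their capacities
>
> **Output:** A feasible set $S$
>
> 1. Set $S\leftarrow\varnothing$.
> 2. For each part $E_i$, perform $k_i$ rounds. In each round, if some $e\in E_i$ has $w(e|S)>0$, add to $S$ an element of $E_i$ with the largest gain.
> 3. Return $S$.

### 4.2 Analysis

**Theorem 1** Algorithm 1 makes $O(nk)$ value queries and returns a feasible set $S$ with $f(S)-c(S)\geqslant\frac13f(O)-\frac12c(O)$.

**Proof** Feasibility and the query bound are immediate. A round for $E_i$ increases $g$ by at least $\max\{0,w(o|S)\}$ for every $o\in E_i$, where $S$ is the final set. In particular, $g(S)\geqslant0$. Assigning the elements of $O\cap E_i$ to distinct rounds for $E_i$ gives

$$\sum_{o\in O}w(o|S)\leqslant g(S)-g(\varnothing)\leqslant 2g(S).$$

Formulas (3) and (4) now give $g(O)\leqslant3(f(S)-c(S))$. ■

## 5 Streaming Algorithm

This section obtains the same guarantee, up to $\varepsilon$, with memory independent of $n$.

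### 5.1 Algorithm description

Algorithm 2 maintains a tree whose nodes are feasible sets and whose root is $\varnothing$. An *$i$-child* of a node $A$ is a child $A+e$ with $e\in E_i$, and its gain is $w(e|A)$. A node accepts a new $i$-child only when the gain more than doubles, and it retains its $q$ newest $i$-children.

> **Algorithm 2 Doubling tree**
>
> **Input:** The stream, the capacities, and $q=\lceil\log_2(2k/\varepsilon)\rceil$
>
> **Output:** A feasible set $S$
>
> 1. Start with the single node $\varnothing$.
> 2. When an element $e\in E_i$ arrives:
>    - Consider each node $A$ that existed before this arrival and has $|A\cap E_i|<k_i$. If $w(e|A)$ is positive and exceeds twice the gain of every $i$-child of $A$, attach $A+e$ to $A$.
>    - Then, while some node has more than $q$ $i$-children, delete the oldest of them together with its descendants.
> 3. At the end of the stream, return a node $S$ that maximizes $f(S)-c(S)$.

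### 5.2 Analysis

**Lemma 1** Algorithm 2 stores $O(N)$ elements and pointers and makes $O(N)$ value queries per arrival.

**Proof** Between arrivals, the tree has depth at most $k$ and each node has at most $\ell q$ children. Hence there are at most $\sum_{d=0}^k(\ell q)^d\leqslant N$ nodes. An arrival requires one new gain, and creates at most one child, per node. Each node is represented by its last element, its gain, and a constant number of pointers. ■

Let $\mathcal T$ be the final tree, and let $V=f(S)-c(S)$ be the value returned. Every child has positive gain, so $g\geqslant0$ at every node. Since $g\leqslant f-c$, we have $V\geqslant0$, and every child $A+e$ of a node $A$ in $\mathcal T$ satisfies

$$w(e|A)=g(A+e)-g(A)\leqslant g(A+e)\leqslant V. \tag{5}$$

**Lemma 2** Let $A$ be a node of $\mathcal T$. Suppose that $o\in E_i$ arrives after all elements of $A$ and that $A+o$ is feasible. Then at least one of the following holds.

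(a) $w(o|A)\leqslant\varepsilon V/k$.

(b) In $\mathcal T$, the node $A$ has an $i$-child $A+e$ such that $e$ arrives no later than $o$ and $w(o|A)\leqslant2w(e|A)$.

**Proof** Assume $w(o|A)>0$, since otherwise (a) holds. A nonempty node can be created only when its last element arrives, so $A$ was present when $o$ arrived. Either $A+o$ was attached, or an existing $i$-child blocked it. In both cases, $A$ had an $i$-child $A+e$ with $e$ arriving no later than $o$ and $w(o|A)\leqslant2w(e|A)$. If this child belongs to $\mathcal T$, then (b) holds.

Otherwise, as $A$ was never deleted, at least $q$ further $i$-children were attached to $A$. Each had more than twice the gain of its predecessor, and the last one belongs to $\mathcal T$. Formula (5) gives $2^qw(e|A)\leqslant V$. Thus $w(o|A)\leqslant2^{1-q}V\leqslant\varepsilon V/k$, which is (a). ■

Since $c(O)\geqslant0$, the next theorem implies Theorem 2 of Ref. [4].

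**Theorem 2** Let $f$ be nonnegative, monotone, and submodular, let $c$ be nonnegative and modular, and let $\varepsilon\in(0,1)$. Under a partition matroid with $\ell$ parts and total capacity $k$, a deterministic single-pass algorithm returns a feasible set $S$ such that

$$f(S)-c(S)\geqslant\Bigl(\frac13-\varepsilon\Bigr)f(O)-\frac12c(O)$$

for every feasible $O$. It stores $O(\min\{n,N\})$ elements, with $N$ as in Formula (2), and its total running time is polynomial in $n$, $k$, and $\log(1/\varepsilon)$.

**Proof** Store the arriving elements until the stream ends or $N+1$ of them have arrived. If $n\leqslant N$, run Algorithm 1 and apply Theorem 1. Otherwise, feed the stored elements in order, and then the rest of the stream, to Algorithm 2. By Lemma 1, this stores $O(N)$ elements and makes $O(nN)=O(n^2)$ queries. The remaining work is also polynomial, because the tree has $O(n)$ nodes.

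It remains to bound the value $V$ returned by Algorithm 2. List $O$ as $o_1,\ldots,o_m$ in arrival order, where $m\leqslant k$. Starting from $A_0=\varnothing$, apply Lemma 2 to $A_{j-1}$ and $o_j$ for $j=1,\ldots,m$. Put $A_j=A_{j-1}$ if (a) holds, and otherwise let $A_j$ be the child given by (b).

The lemma applies at every step. Indeed, each step $h<j$ added at most one element, which lies in the part of $o_h$ and arrived no later than $o_h$. Hence $o_j$ arrives after all elements of $A_{j-1}$, and $A_{j-1}+o_j$ is feasible because $O$ is.

In either case,

$$w(o_j|A_m)\leqslant w(o_j|A_{j-1})\leqslant2\bigl(g(A_j)-g(A_{j-1})\bigr)+\frac{\varepsilon V}{k}.$$

Sum over $j$, and use $g(\varnothing)\geqslant0$ together with Formulas (3) and (4):

$$g(O)\leqslant f(A_m)+2g(A_m)+\varepsilon V=3\bigl(f(A_m)-c(A_m)\bigr)+\varepsilon V\leqslant(3+\varepsilon)V.$$

Therefore

$$V\geqslant\frac{f(O)-\frac32c(O)}{3+\varepsilon}\geqslant\Bigl(\frac13-\varepsilon\Bigr)f(O)-\frac12c(O).\qquad■$$

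**Remark 1** The factor $2$ can be replaced by any fixed $\beta>1$, with cost multiplier $1+1/\beta$ and $q=\lceil\log_\beta(\beta k/\varepsilon)\rceil$. Formula (4) becomes $f+\beta g=(1+\beta)(f-c)$, and the same proof gives $g(O)\leqslant(1+\beta+\varepsilon)V$. The result is a $(\frac1{1+\beta}-\varepsilon,\frac1\beta)$-approximation. Taking $\beta=3/2$ and $\varepsilon=1/15$ gives exactly $(1/3,2/3)$.

**Remark 2** The buffer of Ref. [4] has no bound independent of $n$. Take $\ell=1$, $k=3$, and $c=0$, let $a$ be the first element, and set

$$f(S)=\mathbf 1[a\in S]+\tfrac12\,\mathbf 1[S\setminus\{a\}\neq\varnothing].$$

In Algorithm 2 of Ref. [4], the running lower bound $L$ never exceeds $3/2$. The threshold $\tau=1$ stays active, with candidate set $\{a\}$. Every later element has marginal value $1/2$ with respect to this set, which is below $\tau$ and at least $L/k$. All $n-1$ later elements thus enter the buffer and remain there. On this instance, the algorithm of Theorem 2 stores a constant number of elements for fixed $\varepsilon$.

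## 6 Conclusion

The streaming bicriteria bound for a partition matroid follows from a doubling rule and one telescoping sum. The argument also lowers the cost coefficient from $2/3$ to $1/2$ and bounds the memory independently of the stream length. That bound is exponential in $k$, as is the bound on the work per arrival once the tree is in use. Reference [12] excludes memory of $k\operatorname{polylog}(n)$ bits. We do not know whether memory polynomial in $k$ and $\log n$ suffices for the ratio $1/3-\varepsilon$, even when $c=0$.
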